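# The Second-Order Cost of Interaction over Discrete Memoryless Channels with Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $m$ parties who simulate an interactive protocol over a discrete memoryless channel of capacity $C>0$. The protocol has $n$ turns, whose speakers and message lengths are arbitrary but fixed in advance. The parties share randomness and all observe every channel output. This common information determines who transmits next and when they stop. We show that the minimum expected number of channel uses needed to simulate every such protocol with error probability $\epsilon$ is
$$(1-\epsilon)\Big(\frac KC+\frac A{C_1}\Big)+O\Big(n\log\Big(2+\frac An\Big)\Big),\qquad A=\sum_{i=1}^n\log(1+L_i).$$
Here $K$ is the transcript length in nats and $C_1$ is Burnashev's coefficient. The quantity $L_i$ is the number of nats spoken by the other parties between turn $i$ and its speaker's next turn; for a party's final turn, it is $\max\{K,m/\epsilon\}$. The implied constant depends only on the channel. For finite $C_1$, this identifies the second-order term whenever $A/n\to\infty$ and $\epsilon$ is bounded away from one. For round-robin protocols with $M\ge m$ possible messages per turn, we determine the cost per turn at vanishing error probability to within a channel constant. For a fixed number $m$ of parties speaking one bit each in rotation, we show that the interactive capacity of the binary symmetric channel with feedback is $\log2-(m+o(1))h_{\rm b}(\delta)$ as the crossover probability $\delta$ tends to zero.

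## I. Introduction

In an interactive protocol, each message depends on the messages before it. Over a noisy channel, these messages cannot be collected into one long codeword, and a decoding error makes the subsequent replies useless. Output feedback shows a sender that she has been misunderstood, but she can say so only when she next has the channel. This paper determines how many channel uses this difficulty costs.

Consider a discrete memoryless channel (DMC) with capacity $C$, and let $C_1$ be the maximum Kullback–Leibler (KL) divergence between two rows of its transition matrix. With a single turn, the problem is variable-length feedback (VLF) coding. Burnashev [1] finds its error exponent $C_1(1-R/C)$ at rate $R$, and Yamamoto and Itoh [2] attain it by following communication with confirmation. Polyanskiy *et al.* [3] determine the expected length at a fixed error probability up to a logarithmic term. Yavas and Tan [4] improve the achievable logarithmic term, and Yavas [5] proves the matching converse. For a message of $K$ nats, the minimum expected length in [5, Th. 1] can be written as
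$$(1-\epsilon)\Big(\frac KC+\frac{1+o(1)}{C_1}\log\max\Big\{K,\frac1\epsilon\Big\}\Big),\tag{1}$$
provided that $C_1<\infty$, $\epsilon$ is bounded away from one, and $\log\frac1\epsilon=O(K)$. The same paper shows that second-order-optimal codes at fixed $\epsilon$ must spend order $\log K$ channel uses on confirmation, and that these uses carry almost no information.

For many turns, Schulman [6] shows that a constant-factor slowdown suffices. Sharper results mostly concern the binary symmetric channel (BSC) with crossover probability $\delta\to0$. Without feedback and with a predetermined order of transmission, Kol and Raz [7] prove the upper bound $1-\Omega(\sqrt{h_{\rm b}(\delta)})$ on the rate in bits. Their proof uses pointer chasing with messages that lengthen as $\delta\to0$. Haeupler [8] achieves $1-O(\sqrt\delta)$ for alternating binary protocols. Haeupler and Velingker [9] achieve $1-\Theta(h_{\rm b}(\delta))$ when the average message length is polynomial in $1/\delta$.

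The closest earlier work with feedback is by Gelles and Haeupler [10]. They achieve $1-\Theta(h_{\rm b}(\delta))$ for alternating binary protocols, even against adversarial noise. For a fixed binary-input symmetric channel without feedback, Ben-Yishai *et al.* [11] give an explicit lower bound on the ratio of interactive capacity to Shannon capacity, and they ask for a nontrivial upper bound. In networks of point-to-point links, a slowdown logarithmic in the maximum degree suffices [12] and is nearly necessary on a star [13].

These results do not say what one turn costs over a given channel, or how that cost depends on the message lengths and the number of parties.

### A. Main Contributions

For every DMC with $C>0$ and every fixed schedule of speakers and message lengths, we prove that the minimum expected length with feedback is
$$N^*=(1-\epsilon)\Big(\frac KC+\frac A{C_1}\Big)+O\Big(n\log\Big(2+\frac An\Big)\Big),\qquad A=\sum_{i=1}^n\log(1+L_i).\tag{2}$$
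The transcript is conveyed at rate $C$. In addition, a party that is about to remain silent for $L_i$ nats pays about $\frac{\log L_i}{C_1}$ channel uses. The length of her own message does not enter this charge.

In (1), the logarithmic term is paid once and does not affect the limiting rate. In (2), it recurs at every turn and lowers the capacity. For two parties alternating $M$-ary messages, we show that a turn costs $\frac{\log M}{C}+\frac{\log\log M}{C_1}+O(1)$ channel uses at vanishing error probability. We also find the exact low-noise constant for one-bit turns over the BSC. With $m$ parties in rotation, the rate loss is asymptotically $m$ times the one-way loss. For $m=2$, this determines the constant in the rate of [10] when the noise is random.

The converse builds on an idea of [5]: an increase in posterior log-odds near certainty must be paid for with unused capacity. The underlying drift identity is the one behind the extrinsic Jensen–Shannon divergence [14]. We also use two Rényi-entropy lemmas of [5] for the final turns.

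Interaction adds two obstacles. First, the error constraint does not by itself force intermediate confirmations, because errors can be repaired later. Second, a code need not follow the turns. A party may answer several possible histories at once, or confirm an old message while sending a new one. We assign each channel use a nonnegative amount of wasted information, indexed by the nodes of the protocol tree. We then show that a party who enters a silence of $L$ nats with residual uncertainty $y$ causes waste of order $yL$. Balancing this against the confirmation time $\frac1{C_1}\log\frac1y$ gives (2).

### B. Paper Organization

Sections II and III give the notation and the model, and Section IV states the three theorems. Section V contains the lemmas for the converse. Sections VI–VIII prove the theorems, and Section IX concludes. The general code construction and one auxiliary proof are in the appendices.

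## II. Notation and Definitions

Logarithms are natural. We write $[m]=\{1,\dots,m\}$ and $x^+=\max\{x,0\}$. The symbols $H$, $H_\alpha$, $h_{\rm b}$, $D(\cdot\|\cdot)$, and $I(\cdot;\cdot)$ denote Shannon entropy, Rényi entropy, binary entropy, KL divergence, and mutual information.

The DMC has finite alphabets and output law $W_x$ under input $x$. We assume $C>0$ and set
$$C_1\triangleq\max_{x,x'}D(W_x\|W_{x'}),\qquad \eta\triangleq\frac C{C_1},$$
with $1/C_1=0$ when $C_1=\infty$. One always has $\eta<1$ [5, Sec. II].

If $C_1<\infty$, all rows have the same support, which we take to be the output alphabet. Then
$$\lambda\triangleq\min_{x,x',y}\frac{W_x(y)}{W_{x'}(y)}>0.$$
Any two mixtures of rows have likelihood ratio at least $\lambda$ and divergence at most $C_1$. Unless stated otherwise, constants in $O(\cdot)$ depend only on the channel.

## III. Problem Formulation

**Definition 1 (Schedule and protocol).** A *schedule* $\mathcal S$ consists of speakers $s_1,\dots,s_n\in[m]$ and integers $M_1,\dots,M_n\ge2$. Consecutive speakers differ, and every party speaks at least once. Put $K_i\triangleq\log M_i$ and $K\triangleq\sum_iK_i$.

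The *nodes* of depth $i$ are the sequences in $\mathcal V_i\triangleq[M_1]\times\dots\times[M_i]$. For $i\le n$, party $s_i$ *owns* the nodes of $\mathcal V_{i-1}$. A *protocol* $G$ assigns a value $G_v\in[M_i]$ to each such node $v$. Party $s$ knows the table $G^s$ of values at her own nodes. The *transcript* is the leaf $Z\in\mathcal V_n$ defined by $Z_i=G_{Z^{i-1}}$.

We write $va$ for the child of $v$ with last symbol $a$, and $v\preceq w$ if $v$ is a prefix of $w$. Party $s$ *agrees* with $v\in\mathcal V_i$ if $G_{v^{j-1}}=v_j$ for every $j\le i$ with $s_j=s$. Thus $v\preceq Z$ exactly when all parties agree with $v$.

**Definition 2 (Code).** Let the values $G_v$ be independent and uniform. Let $U$ be common randomness independent of $G$, and let $\mathcal F_t$ be the sigma-field generated by $(U,Y^t)$. An $(N,\epsilon)$-*code* for $\mathcal S$ has the following components.

1. At step $t$, an $\mathcal F_{t-1}$-measurable transmitter $\sigma_t\in[m]$ sends a function $X_t$ of $(U,Y^{t-1},G^{\sigma_t})$. All parties observe the channel output $Y_t$.
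2. A stopping time $\tau$ for $(\mathcal F_t)$ satisfies $\mathbb E[\tau]\le N$.
3. An $\mathcal F_\tau$-measurable estimate $\widehat Z$ satisfies $\mathbb P[\widehat Z\ne Z]\le\epsilon$.

Let $N^*(\mathcal S,\epsilon)$ be the infimum of the admissible $N$. The case $n=m=1$ is VLF coding. Our converses hold on average over $G$, and our constructions meet their guarantees for each fixed $G$. Hence the results also hold under the worst-case criterion.

For $m\ge2$, the *round-robin* schedule has speakers $1,\dots,m,1,\dots,m,\dots$ and $M_i=M$ for all $i$. Its *cost per turn* $T(m,M)$ is the infimum of $\limsup_nN_n/n$ over sequences of $(N_n,\epsilon_n)$-codes for $n$ turns with $\epsilon_n\to0$. The corresponding *interactive capacity with feedback* is
$$C_{\rm I}(m,M)\triangleq\frac{\log M}{T(m,M)}.$$

These two quantities do not change if each party may use her own table to decode. Indeed, two private estimates are conditionally independent given $\mathcal F_\tau$ (Section V-A). If both are correct with probability $1-\epsilon$, the conditional mode of the first is a common estimate with error probability at most $2\epsilon$. In particular, our upper bounds on $C_{\rm I}$ also apply to two-party codes without feedback whose order of transmission is predetermined.

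## IV. Main Results

### A. The Fundamental Limit for an Arbitrary Schedule

Let $i^+$ be the next turn of party $s_i$ after turn $i$. If there is none, call turn $i$ *final* and put $i^+=n+1$. Define
$$L_i\triangleq\begin{cases}\sum_{i<j<i^+}K_j,&i\text{ not final},\\ \max\{K,m/\epsilon\},&i\text{ final},\end{cases}\tag{3}$$
$$A\triangleq\sum_{i=1}^n\log(1+L_i).\tag{4}$$

**Theorem 1.** For every DMC with $C>0$, there is a constant $c$, depending only on the channel, such that for every schedule $\mathcal S$ and every $\epsilon\in(0,1)$,
$$N^*(\mathcal S,\epsilon)\le(1-\epsilon)\Big(\frac KC+\frac A{C_1}\Big)+cn\log\Big(2+\frac An\Big),\tag{5}$$
$$N^*(\mathcal S,\epsilon)\ge(1-\epsilon)\Big(\frac KC+\frac A{C_1}\Big)-cn-cm\log\Big(2+\frac Am\Big).\tag{6}$$

*Proof:* Section VI proves (6), and Appendix A proves (5). ∎

Since $m\le n$ and $x\mapsto x\log(2+A/x)$ is increasing, these bounds give (2). Three cases with $C_1<\infty$ illustrate the formula.

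1. For $n=1$, it recovers (1).
2. Let two parties exchange $k$ nats in each pair of turns, with $n\to\infty$ and $\epsilon=1/n$. If the two messages have equal length, a pair costs $\frac kC+\frac{2\log k}{C_1}+O(\log\log k)$ for large $k$. If one message is a single bit, a pair costs $\frac kC+\frac{\log k}{C_1}+O(\log\log k)$. The remaining logarithmic charge belongs to the one-bit message.
3. For a fixed sequence of speakers and a transcript rate $R\in(0,C)$, the optimal error exponent is $\frac{C_1}m(1-\frac RC)$.

### B. The Cost of a Turn

For round-robin schedules, the remainder can be reduced.

**Theorem 2.** For every DMC with $C>0$, there is a constant $c$, depending only on the channel, such that for all $m,M\ge2$,
$$\frac{\log(m\log M)}{C_1}-c\le T(m,M)-\frac{\log M}C\le\frac{\log(m\log(mM))}{C_1}+c.\tag{7}$$
In particular, $T(m,M)=\frac{\log M}{C}+\frac{\log(m\log M)}{C_1}+O(1)$ uniformly over $M\ge m$.

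*Proof:* See Section VII. ∎

For two parties and $M\to\infty$, this gives
$$C_{\rm I}(2,M)=C\Big(1-\frac C{C_1}\frac{\log\log M}{\log M}+O\Big(\frac1{\log M}\Big)\Big).\tag{8}$$
For one-bit turns and $C_1<\infty$, it gives $T(m,2)=\frac{\log m}{C_1}+O(\log\log m)$ as $m\to\infty$. In that regime, the leading term depends on $C_1$ and not on $C$.

### C. The BSC at Low Noise

The constants above depend on the channel. The next theorem fixes the schedule and lets the noise vanish.

**Theorem 3.** Fix $m\ge2$. For the BSC with crossover probability $\delta\to0$,
$$C_{\rm I}(m,2)=\log2-(m+o(1))\,h_{\rm b}(\delta).\tag{9}$$

*Proof:* See Section VIII. ∎

In a nearly efficient code, a party needs about $\log_2\frac1\delta$ of her own transmissions to report an error. Meanwhile, each of the other $m-1$ parties sends as many bits about the wrong branch of the protocol.

## V. Supporting Results for the Converse

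Fix an $(N,\epsilon)$-code with $N<\infty$. All posterior processes are frozen at $\tau$, and sums over $t$ run over $1\le t\le\tau$. Information quantities involving step $t$ are computed under the conditional law given the realized past $\mathcal F_{t-1}$. In particular, $I_t\triangleq I(X_t;Y_t)\le C$.

### A. Useful and Wasted Information

Given $U$, the likelihood of $Y^t$ is a product of factors, each involving one table. Hence $G^1,\dots,G^m$ are independent given $\mathcal F_t$, and step $t$ changes only the posterior of $G^{\sigma_t}$. This is the usual rectangle property of protocols.

Let $\xi_t$ and $\zeta_t$ be integrable functions of the posteriors of disjoint sets of parties, and suppose that $\xi_t$ is a martingale. At each step one of the two stays fixed, so
$$\mathbb E[\xi_t\zeta_t-\xi_{t-1}\zeta_{t-1}\mid\mathcal F_{t-1}]=\xi_{t-1}\,\mathbb E[\zeta_t-\zeta_{t-1}\mid\mathcal F_{t-1}].\tag{10}$$

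Let $\mathcal E_v^s$ be the event that party $s$ agrees with $v$. Define the martingales
$$p_t^s(v)\triangleq\mathbb P[\mathcal E^s_v\mid\mathcal F_t],\qquad q_t^s(v)\triangleq\prod_{r\ne s}p_t^r(v),\qquad \pi_t(v)\triangleq p_t^s(v)q_t^s(v).$$
Thus $\pi_t(v)=\mathbb P[v\preceq Z\mid\mathcal F_t]$. We omit the superscript when $s$ owns $v$. We also write $\pi_t$ for the posterior law of $Z$.

For an internal node $v\in\mathcal V_{i-1}$, let $\rho_t(\cdot|v)$ be the law of $G_v$ given $\mathcal F_t$ and $\mathcal E_v$. Then $\pi_t(va)=\pi_t(v)\rho_t(a|v)$. Put
$$D_t(v)\triangleq K_i-H(\rho_t(\cdot|v)),\qquad B_t(v)\triangleq p_t(v)D_t(v),\qquad J_t(v)\triangleq p_{t-1}(v)\,I(G_v;Y_t\mid\mathcal E_v).$$
Terms whose conditioning event has probability zero are taken to be zero. We have $B_0(v)=0$, and $J_t(v)=0$ unless $\sigma_t$ owns $v$. Bayes' rule gives
$$\mathbb E[B_t(v)-B_{t-1}(v)\mid\mathcal F_{t-1}]=J_t(v).\tag{11}$$

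If $s$ owns $v$, then for every $a$,
$$p_t^s(va)\ge\tfrac78\quad\Longrightarrow\quad B_t(v)\ge\tfrac15.\tag{12}$$
Indeed, both $p_t(v)$ and $\rho_t(a|v)$ are then at least $\frac78$, and Pinsker's inequality gives $D_t(v)\ge2(\frac38)^2$.

Let $g$ be a value of the tables of all parties other than $\sigma_t$. Conditioning on $g$ does not change the law of $(G^{\sigma_t},Y_t)$. The chain rule along the transcript therefore gives
$$u_t(g)\triangleq I(Z;Y_t\mid g)=\sum_{v:\ g\text{ agrees with }v}J_t(v)\le I_t.\tag{13}$$
Define the useful information, the wasted information, and the total deficit by
$$u_t\triangleq\sum_vq_{t-1}(v)J_t(v),\qquad\omega_t\triangleq\sum_v(1-q_{t-1}(v))J_t(v),\qquad\Delta\triangleq\mathbb E\sum_t(C-u_t).\tag{14}$$
The posterior average of $u_t(g)$ over $g$ is $u_t$.

**Lemma 1.** For each internal node $v$, the process $(1-q_t(v))B_t(v)$ is a bounded nonnegative submartingale. Let $\Gamma(v)$ be its mean at time $\tau$, and let $\Gamma\triangleq\sum_v\Gamma(v)$. Then $\Gamma=\mathbb E\sum_t\omega_t$, and
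$$\Delta\le CN-(1-\epsilon)K+\log2,\tag{15}$$
$$\Gamma+\mathbb E\sum_t(C-I_t)\le\Delta.\tag{16}$$

*Proof:* The submartingale property and the formula for $\Gamma$ follow from (10), (11), and optional stopping. The same argument and the entropy chain rule give
$$\mathbb E\sum_tu_t=\mathbb E\sum_vq_\tau(v)B_\tau(v)=\mathbb E\sum_v\pi_\tau(v)D_\tau(v)=K-\mathbb E[H(\pi_\tau)].$$
Fano's inequality bounds the last expectation by $\log2+\epsilon K$. This proves (15).

Now work under the posterior at time $\tau$, and list the internal nodes in order of depth. The event $\mathcal E_v$ is determined by the values listed before $v$. For $v\in\mathcal V_{i-1}$, it follows that
$$K_i-H(G_v\mid\text{earlier values})\ge K_i-H(G_v\mid 1_{\mathcal E_v})\ge B_\tau(v).$$
The left sides sum to the total decrease in the entropy of $G$, whose mean is $\mathbb E\sum_tI_t$. The right sides have total mean $\mathbb E\sum_t(u_t+\omega_t)$. This proves (16). ∎

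The inequality $u_t+\omega_t\le I_t$ can fail at an individual step, because earlier transmissions can correlate the values at different nodes. Only its cumulative form (16) is needed.

### B. Waste During a Silence

For the rest of this section, assume $C_1<\infty$. Every protocol then has positive posterior probability at every finite time. For a nonfinal turn $i$, the nodes of $\mathcal V_{i^+-1}$ are owned by $s_i$. Define the convex function
$$f_i(x)\triangleq x\,(L_i-1+\log x)^+,\qquad x\in[0,1].$$

**Lemma 2.** For any stopping times $\tau_w\le\tau$,
$$\Gamma\ge\sum_{i\text{ not final}}\ \sum_{w\in\mathcal V_{i^+-1}}\mathbb E\big[(1-p_{\tau_w}(w))\,f_i(q_{\tau_w}(w))\big].\tag{17}$$

*Proof:* By (10) and convexity, $(1-p_t(w))f_i(q_t(w))$ is a bounded submartingale. It therefore suffices to treat $\tau_w=\tau$, and we drop the time index.

Let $v\in\mathcal V_{j-1}$. The probability that some non-owner disagrees with $v$ is at least the probability that exactly one does. Hence
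$$(1-q(v))B(v)\ge\sum_{s\ne s_j}(1-p^s(v))\,q^s(v)D(v).$$
Assign to a nonfinal turn $i$ the terms with $s=s_i$ and $i<j<i^+$. No term is assigned twice.

Fix such a turn, put $s=s_i$, and fix $v_0\in\mathcal V_i$. For descendants $v$ of $v_0$ of depth at most $i^+-1$, we have
$$p^s(v)=p^s(v_0),\qquad q^s(v)=q^s(v_0)\mu(v),\qquad\text{where }\mu(v)\triangleq\frac{\pi(v)}{\pi(v_0)}.$$
On the $e^{L_i}$ descendants $w$ of depth $i^+-1$, $\mu$ is a probability distribution. The chain rule for its divergence from the uniform distribution gives
$$\sum_{\substack{v\succeq v_0\\ \text{depth}(v)\le i^+-2}}\mu(v)D(v)=\sum_w\Big[\mu(w)\big(L_i+\log\mu(w)\big)-\mu(w)+e^{-L_i}\Big].$$
Each bracket is nonnegative, and hence is at least $f_i(\mu(w))$. Also, $q^s(v_0)f_i(\mu(w))\ge f_i(q^s(w))$, because $q^s(v_0)\le1$. Multiply by $(1-p^s(v_0))q^s(v_0)$, sum over $v_0$ and $i$, and take expectations. ∎

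### C. The Cost of Confirmation

The next lemma adapts the drift comparison of [5, Lem. 6] to an event that concerns only part of the sender's data.

**Lemma 3.** There are a constant $c_\phi>0$ and a convex function $\phi:[0,1)\to[0,\infty)$, both depending only on the channel, with the following properties. The function vanishes on $[0,\frac78]$, and $\phi(x)\ge\log\frac1{1-x}-c_\phi$.

Let $\mathcal E$ be an event determined by $G^{\sigma_t}$. Let $x\in(0,1)$ and $x'$ be its posterior probabilities before and after step $t$, and put $d\triangleq\mathbb E[\phi(x')-\phi(x)\mid\mathcal F_{t-1}]$. Then $d\ge0$, with equality if $x\le\frac78$. Moreover, if $u\le C$, $\xi\ge0$, and $u\le2C_1(1-x)+\xi$, then
$$\eta d\le(1-\eta)(C-u)+\eta(C-I_t)+\xi.\tag{18}$$

*Proof:* Put $\kappa\triangleq\frac2{\eta(1-\eta)}\ge8$. Define $\phi$ by $\phi(0)=\phi'(0)=0$ and
$$\phi''(z)=\frac{\big(1-\frac\kappa\lambda(1-z)\big)^+}{z(1-z)^2}.$$
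It is convex and vanishes on $[0,\frac78]$. Integrating $\phi''(z)\ge(1-z)^{-2}-\frac\kappa\lambda(1-z)^{-1}$ twice gives the lower bound with $c_\phi=1+\kappa/\lambda$.

Write $y=1-x$. Let $P_1$ and $P_0$ be the laws of $Y_t$ given $\mathcal E$ and $\mathcal E^{\rm c}$, and put $D=D(P_1\|P_0)$. The function $\phi_0(z)=z\log\frac z{1-z}$ has second derivative $\frac1{z(1-z)^2}$. By Bayes' rule, its expected increment is $xD$.

Since $1-x'\ge\lambda y$, we have $\phi''\le(1-\kappa y)^+\phi_0''$ between $x$ and $x'$. Taylor's formula with integral remainder and the martingale property of the posterior give
$$0\le d\le(1-\kappa y)^+D.\tag{19}$$
In particular, $d=0$ when $y\ge\frac18$.

Averaging $D(W_a\|P_0)\le C_1$ over the law of the input $a$ given $\mathcal E$ yields $D+I(X_t;Y_t\mid\mathcal E)\le C_1$. Also,
$$I(1_{\mathcal E};Y_t)\le yD(P_0\|P_1)\le C_1y.\tag{20}$$
Hence $I_t\le I(X_t;Y_t\mid\mathcal E)+(C_1+C)y$, and so $D\le C_1-I_t+2C_1y$.

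Let $\Theta\ge0$ denote the right side of (18). Since $\Theta=\eta(C_1-I_t)-(1-\eta)u+\xi$, the assumption on $u$ gives $\Theta\ge\eta D-2C_1y$. Dropping $\eta(C-I_t)$ from (18) instead gives $\Theta\ge(1-\eta)C-2C_1y$. As $2C_1=\kappa(1-\eta)C$, these two bounds imply
$$\Theta\ge(1-\kappa y)^+\max\{\eta D,(1-\eta)C\}.$$
Together with (19), this proves (18). ∎

### D. The Terminal Posterior

Let $\theta\triangleq1-\max_{z\in\mathcal V_n}\pi_\tau(z)$. Then $\theta\in(0,1)$ and $\mathbb E[\theta]\le\epsilon$.

**Lemma 4.** If $CN\le(1-\epsilon)K+A$, then
$$\mathbb E\Big[(1-\theta)\log\frac m\theta\Big]\ge(1-\epsilon)\log\max\Big\{K,\frac m\epsilon\Big\}-O\Big(\log\Big(2+\frac Am\Big)\Big).$$

*Proof:* See Appendix B. ∎

## VI. Proof of Theorem 1

We prove (6). If $C_1=\infty$, it follows from (15) and $\Delta\ge0$. Assume therefore that $C_1<\infty$. We may also assume $CN\le(1-\epsilon)K+A$, since otherwise the claimed bound on $N$ already holds.

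We attach a stopped potential to each node at which a party resumes speaking, and to each leaf. We first bound the total potential by the deficit, and then bound it from below.

*The stopped potentials.* Put $L_0\triangleq1+3/\eta>4$. Call a turn $i$ *long* if it is not final and $L_i\ge L_0$. For a long turn $i$ and $w\in\mathcal V_{i^+-1}$, let $\tau_w$ be the first time $t\le\tau$ at which one of the following holds:

- (a) $p_t(w)\ge1-1/L_i$;
- (b) $q_t(w)\ge1/L_i$;
- (c) $p_t^{s_i}(wa)\ge\frac78$ for some $a$.

Let $\mathcal R_w$ be the event that such a time exists, and put $\tau_w=\tau$ outside $\mathcal R_w$. Call each such pair $(s_i,w)$ *marked*. Also mark $(s,z)$ for every party $s$ and every leaf $z$, with $\tau_z=\tau$. Define
$$\Phi\triangleq\sum_{(s,w)\text{ marked}}\mathbb E\big[q^s_{\tau_w}(w)\,\phi(p^s_{\tau_w}(w))\big].$$

*Upper bound.* Every marked pair has $p_0^s(w)\le\frac12$, so its potential starts at zero. At step $t$, put $s=\sigma_t$. Call $w$ *active* if $(s,w)$ is marked, $\tau_w\ge t$, and $p^s_{t-1}(w)>\frac78$. Let $d_t(w)$ be the conditional mean increment of $\phi(p^s_t(w))$.

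Apply (10) up to a bounded time. Lemma 3, Fatou's lemma, and monotone convergence then give
$$\Phi\le\mathbb E\sum_t\ \sum_{w\text{ active}}q^{\sigma_t}_{t-1}(w)\,d_t(w).\tag{21}$$

Fix a value $g$ of the other parties' tables. At most one active node agrees with $g$. To see this, note that given $g$, each such node is a prefix of $Z$ with probability greater than $\frac78$. Any two are therefore comparable. If $w$ were a proper prefix of another, condition (c) would hold for $w$ at time $t-1$, contradicting $\tau_w\ge t$.

Suppose that $g$ agrees with an active node $w$. Split $I(Z;Y_t\mid g)$ according to whether $\mathcal E_w^s$ occurs. By (20) and the chain rule,
$$u_t(g)\le2C_1\big(1-p^s_{t-1}(w)\big)+\xi(g),\qquad\xi(g)\triangleq\sum_{v\succeq w:\ g\text{ agrees with }v}J_t(v).$$
Thus (18) applies to $d_t(w)$ with $u=u_t(g)$. If $g$ agrees with no active node, put $\xi(g)=0$. The right side of (18) is still nonnegative in that case.

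When $w$ is a leaf, $\xi(g)=0$. Otherwise (b) has not occurred, so every node $v$ contributing to $\xi(g)$ has $q_{t-1}(v)\le q_{t-1}(w)<1/L_0$. The posterior average of $\xi(g)$ is therefore at most
$$\sum_{v:\ q_{t-1}(v)<1/L_0}q_{t-1}(v)J_t(v)\le\frac{\omega_t}{L_0-1}=\frac\eta3\,\omega_t.$$
The posterior probability that $g$ agrees with $w$ is $q^s_{t-1}(w)$. Averaging (18) over $g$ thus gives
$$\eta\sum_{w\text{ active}}q^s_{t-1}(w)d_t(w)\le(1-\eta)(C-u_t)+\eta(C-I_t)+\frac\eta3\,\omega_t.$$
By (21) and Lemma 1, $\eta\Phi\le(1-\eta)\Delta+\eta(\Delta-\Gamma)+\frac\eta3\Gamma$. Equivalently,
$$\frac\Delta\eta\ge\Phi+\frac23\Gamma.\tag{22}$$

*Lower bound for the long turns.* Bound one copy of $\Gamma/3$ in (22) by Lemma 2. Bound the other using $\Gamma(w)\ge\mathbb E[(1-q_{\tau_w}(w))B_{\tau_w}(w)]$. Each node $w$ belonging to a long turn $i$ then contributes at least the mean of
$$Q_w\triangleq q\,\phi(p)+\tfrac13(1-p)f_i(q)+\tfrac13(1-q)B\ \ge0,$$
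where $p$, $q$, and $B$ are evaluated at node $w$ and time $\tau_w$. We claim that, on $\mathcal R_w$,
$$Q_w\ge q\,(\log L_i-c_\phi-3)^+.\tag{23}$$

Under (a), the first term suffices.

Under (b), $f_i(q)\ge q(L_i-1-\log L_i)\ge qL_i/3$, because $L_i>4$. The first two terms are therefore at least
$$q\Big(\log\frac1{1-p}+\frac{(1-p)L_i}9-c_\phi\Big)\ge q\Big(\log\frac{L_i}9-c_\phi\Big).$$

If (c) holds and (b) fails, then $q<1/L_i<\frac14$, and (12) gives $B\ge\frac15$. The third term is at least $\frac1{20}\ge\frac{qL_i}{20}\ge q\log\frac{L_i}{20}$. This proves (23).

Let $\hat z$ be a leaf maximizing $\pi_\tau$, and let $\hat w$ be its ancestor of depth $i^+-1$. Then $q_\tau(\hat w)\ge1-\theta$. Moreover, $\mathcal R_{\hat w}$ occurs unless $q_\tau(\hat w)<1/L_i$. Optional stopping, applied to each fixed $w$, gives
$$\sum_w\mathbb E[q_{\tau_w}(w)1_{\mathcal R_w}]=\mathbb E\sum_wq_\tau(w)1_{\mathcal R_w}\ge1-\epsilon-\frac1{L_i}.$$
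Consequently, every long turn satisfies
$$\sum_{w\in\mathcal V_{i^+-1}}\mathbb E[Q_w]\ge(1-\epsilon)\log L_i-O(1).\tag{24}$$

*Lower bound for the final turns.* Write $p^s=p^s_\tau(\hat z)$. We have $q_\tau^s(\hat z)\ge1-\theta$ and
$$\sum_s(1-p^s)\le\sum_s\log\frac1{p^s}=\log\frac1{1-\theta}\le\frac\theta{1-\theta}.$$
The arithmetic–geometric mean inequality gives $\sum_s\log\frac1{1-p^s}\ge m\log\frac{m(1-\theta)}\theta$. Hence the leaves contribute to $\Phi$ at least
$$\mathbb E\Big[(1-\theta)\sum_s\phi(p^s)\Big]\ge m\,\mathbb E\Big[(1-\theta)\log\frac m\theta\Big]-m(c_\phi+1).\tag{25}$$

There are exactly $m$ final turns. For long and final turns, $\log(1+L_i)\le\log L_i+1$. Every other turn contributes $O(1)$ to $A$. Combining (22), (24), (25), and Lemma 4 therefore gives
$$\frac\Delta\eta\ge(1-\epsilon)A-O\Big(n+m\log\Big(2+\frac Am\Big)\Big).$$
Substituting this in (15) proves (6). ∎

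## VII. Proof of Theorem 2

For the lower bound, fix $m$, $M$, and $\epsilon$. Every nonfinal turn has $L_i=(m-1)\log M$. Thus, as $n\to\infty$,
$$\frac An\to\log\big(1+(m-1)\log M\big)\ge\log(m\log M)-\log2.$$
A sequence of codes with vanishing error eventually has error at most $\epsilon$. Divide (6) by $n$, let $n\to\infty$, and then let $\epsilon\to0$.

For the upper bound, we use Lemma 5 in Appendix A. The case $C_1=\infty$ is immediate from that lemma. Otherwise, put $\epsilon_*\triangleq1/(2m\log(mM))$. Choose $\epsilon_i=\epsilon_*$ for nonfinal turns and $\epsilon_i=\min\{\epsilon_*,1/n\}$ for final turns. The error probability tends to zero, and the final turns contribute $o(n)$ to the expected length.

Since $\bar\epsilon_i\le m\epsilon_*\le\frac12$, we have $e^{2\bar\epsilon_i}\le1+4m\epsilon_*$. Each nonfinal turn therefore contributes at most
$$\Big(1+\frac2{\log(mM)}\Big)\Big(\frac{\log M}C+\frac{\log(2m\log(mM))}{C_1}+c\Big)=\frac{\log M}C+\frac{\log(m\log(mM))}{C_1}+O(1).$$
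This proves (7). ∎

## VIII. Proof of Theorem 3

Put $\ell\triangleq\log\frac1\delta$. Then $h_{\rm b}(\delta)\sim\delta\ell$ and $C=\log2-h_{\rm b}(\delta)$. A step with $Y_t\ne X_t$ is called a *flip*. In this section, constants may depend on $m$.

### A. Converse

Consider a sequence of codes with $n\to\infty$ and $\epsilon\to0$. By (15), it suffices to show
$$\liminf_{n\to\infty}\frac\Delta n\ge(m-1-o(1))\,\delta\ell\qquad(\delta\to0),\tag{26}$$
where the $o(1)$ term does not depend on the codes. Indeed, (26) gives $CT(m,2)\ge\log2+(m-1-o(1))\delta\ell$, which is the upper bound in (9). We may restrict attention to codes with $\Delta\le mn\delta\ell$.

Fix a small $\gamma>0$, and let $\delta\le\gamma$. We show that almost every step sends the next protocol bit essentially uncoded. We then count the waste caused by a flip at such a step.

*Clean steps.* Call an internal node $v$ *regular* at step $t$ if $q_{t-1}(v)\ge1-\gamma$ and every internal node $w$ adjacent to $v$ satisfies $(1-q_{t-1}(w))B_{t-1}(w)<\gamma/5$.

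The terms $J_t(v)$ that violate the first condition have total mean at most $\Gamma/\gamma$. By Doob's inequality, a node $w$ ever violates the second condition with probability at most $5\Gamma(w)/\gamma$. By (11), the conditional mean of the subsequent sum of $J_t(v)$ is at most $\log2$ for each of its at most three neighbors $v$. Hence
$$\mathbb E\sum_t\sum_{v\text{ not regular}}J_t(v)\le\frac{16\Gamma}\gamma.$$

Call step $t\le\tau$ *clean* if $u_t\ge C-\gamma$ and $\sum_{v\text{ not regular}}J_t(v)\le\gamma$. Count step $\tau+1$ as unclean. Whether step $t$ is clean is determined by $\mathcal F_{t-1}$. Markov's inequality and $\Gamma\le\Delta$ give
$$\mathbb E[\text{number of unclean steps}]\le1+\frac{17\Delta}{\gamma^2}.\tag{27}$$

A regular node $v$ has $\pi_{t-1}(v)\ge1-2\gamma$. This is clear for the root. Otherwise, its parent $w$ has a different owner, so $q_{t-1}(v)\ge\frac78$ and (12) give $B_{t-1}(w)\ge\frac15$. Regularity then gives $p_{t-1}(v)\ge q_{t-1}(w)>1-\gamma$.

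At a clean step, the regular nodes thus form a nonempty chain. Let $v_t$ be the deepest one, and let $j$ be its depth. Its proper ancestors contribute to $u_t$ at most $I(Z^j;Y_t)\le h_{\rm b}(2\gamma)+2\gamma$. Therefore
$$J_t(v_t)\ge\log2-h_{\rm b}(\gamma)-h_{\rm b}(2\gamma)-4\gamma,$$
and $\sigma_t$ owns $v_t$. By data processing, the same lower bound holds for $I(G_{v_t};X_t\mid\mathcal E_{v_t})$.

Two bits have mutual information $\log2$ only if they are uniform and determine each other. By compactness, there is $\gamma'=\gamma'(\gamma)$, with $\gamma'\to0$ as $\gamma\to0$, such that every clean step has the following properties for some $\mathcal F_{t-1}$-measurable bit $b_t$.

1. $J_t(v_t)\ge\log2-\gamma'$ and $\max_a\rho_{t-1}(a|v_t)\le\frac12+\gamma'$.
2. $\mathbb P[X_t=G_{v_t}\oplus b_t\mid\mathcal F_{t-1}]\ge1-\gamma'$.
3. Each output has conditional probability at least $\frac12-\gamma'$.
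4. For either output, the child $w_t$ of $v_t$ with last bit $Y_t\oplus b_t$ has $\pi_t(w_t)\ge1-\gamma'$.

Take $\gamma$ small enough that $\gamma,\gamma'\le\frac1{20}$.

If steps $t$ and $t+1$ are both clean, then $v_{t+1}=w_t$. The two nodes are comparable, since both have posterior probability above $\frac12$. By properties 1 and 4, $v_{t+1}$ is not a proper ancestor of $w_t$. If it were a proper descendant, (12) would give $B_{t-1}(w_t)=B_t(w_t)\ge\frac15$. As $q_{t-1}(w_t)\le\frac12+\gamma'$, this would contradict the regularity of $v_t$. Thus the parties transmit in rotation throughout any run of clean steps.

*Waste after a flip.* Let $k$ be the largest integer with $(\frac12-\gamma')^{-k}\le\delta^{-(1-\gamma)}$. Let $\mathcal D_t$ be the event that step $t$ is clean, that $X_t=G_{v_t}\oplus b_t$, and that step $t$ is a flip. At a clean step,
$$(1-\gamma')\delta\le\mathbb P[\mathcal D_t\mid\mathcal F_{t-1}]\le\delta.$$

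Given $\mathcal F_t$, the event $\mathcal D_t$ is determined by $G^{\sigma_t}$. Its posterior probability therefore changes only when that party transmits. By property 3, it grows by a factor of at most $(\frac12-\gamma')^{-1}$ at each of her clean steps. If $t<t'<t+mk$ and steps $t,\dots,t'-1$ are clean, she transmits in at most $k$ of them. Hence
$$\mathbb P[\mathcal D_t\mid\mathcal F_{t'-1}]\le\delta^\gamma.\tag{28}$$

Let $\mathcal D_t^*$ be the event that $\mathcal D_t$ occurs and that steps $t+1,\dots,t+mk-1$ are clean and contain no flip. Apply (28) at the first unclean step after $t$. Each unclean step is used for at most $mk$ values of $t$, so (27) gives, for small $\delta$,
$$\sum_{t\ge1}\mathbb P[\mathcal D_t^*]\ge(1-\gamma'-mk\delta)\,\delta\Big(\mathbb E[\tau]-\frac{17\Delta}{\gamma^2}\Big)-mk\delta^\gamma\Big(1+\frac{17\Delta}{\gamma^2}\Big).$$
By (15), $\mathbb E[\tau]\ge(1-\epsilon)n-1$. Since $\Delta\le mn\delta\ell$ and $k=O(\ell)$, the right side divided by $n$ has lower limit at least $(1-\gamma'-o(1))\delta$. Here $o(1)\to0$ as $\delta\to0$ with $\gamma$ fixed.

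On $\mathcal D_t^*$, party $\sigma_t$ disagrees with $v_{t'}$ for every $t<t'<t+mk$. Other parties transmit in $(m-1)k$ of these steps. The intervals belonging to different events $\mathcal D_t^*$ are disjoint. At a clean step $t'$, property 1 gives
$$\omega_{t'}\ge(\log2-\gamma')\,\mathbb P[\text{a party other than }\sigma_{t'}\text{ disagrees with }v_{t'}\mid\mathcal F_{t'-1}].$$
It follows that
$$\Delta\ge\Gamma\ge(\log2-\gamma')(m-1)k\sum_{t\ge1}\mathbb P[\mathcal D_t^*].$$
As $\delta\to0$ and then $\gamma\to0$, we have $(k\log2)/\ell\to1$. This proves (26).

### B. Achievability

The code requests a rewind through a reserved run of symbols, as in the rubber method [16]. Rewinding is standard in interactive coding; see, for example, [10].

Put $k\triangleq\lceil\log_2(\ell/\delta)\rceil$. Extend the protocol to $n'\triangleq n+\lceil\sqrt n\rceil$ turns by giving all new nodes the value zero. The parties maintain a common path, initially empty, and alternate between *phases* and *repairs*.

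During a phase, the owner of the endpoint $v$ of the path transmits. Let $R_t$ be a fresh uniform common bit. She sends $G_v\oplus R_t$ if she agrees with $v$, and sends $1$ otherwise. The bit $Y_t\oplus R_t$ is appended to the path. The phase ends when the last $k$ outputs of one party within that phase are all ones.

A repair deletes the last $mk+1$ bits, or the whole path if it is shorter. A poll follows, in which each party sends one bit, equal to $1$ exactly when she disagrees with the path. Deletion and polling are repeated until all $m$ poll outputs are zero. The code stops when the path reaches length $n'$, and outputs its first $n$ bits.

Call the path *wrong* if it is not a prefix of the extended transcript. Its *wrong suffix* starts at the first incorrect bit. We use the following observation.

(∗) If the path is wrong and the next $mk$ steps contain no flip, the current phase ends within those steps.

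*Expected length.* Truncate the execution at a deterministic time. Let $\bar N$ and $\bar D$ be the expected numbers of steps and deletions. Then
$$\bar N\le n'+(mk+m+1)\bar D.\tag{29}$$
There are four kinds of deletion.

1. The deletion follows a phase, and that phase or its preceding poll contains a flip. The expected number is at most $\delta\bar N$.
2. The deletion follows a phase with no such flip. The path was correct throughout that phase, so the run of ones consists of fresh uniform outputs. The expected number is at most $2^{-k}\bar N$.
3. The deletion follows a poll containing a flip. The expected number is at most $m\delta\bar D$.
4. The deletion follows a poll without flips. The path was then still wrong after the previous deletion. That deletion removed a *late* bit, meaning a bit appended when the wrong suffix already had length at least $mk+1$.

It remains to count late bits. Some are appended within the first $2mk$ steps of a phase that starts with a wrong path. Such a phase requires a flip in its preceding poll, so their expected number is at most $2m^2k\delta\bar D$.

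Consider any other late bit, appended at step $t$. By (∗), one of the steps $t-mk,\dots,t-1$ is a flip. So is one of the steps $t-2mk,\dots,t-mk-1$: either the first incorrect bit was appended there, or (∗) applies again. Counting pairs of nearby flips bounds the expected number of these late bits by $(2mk\delta)^2\bar N$.

Altogether,
$$(1-m\delta-2m^2k\delta)\bar D\le\big(\delta+2^{-k}+(2mk\delta)^2\big)\bar N.$$
Thus $\bar D\le(1+o(1))\delta\bar N$ as $\delta\to0$. Substituting in (29) and removing the truncation gives
$$\mathbb E[\tau]\le\frac{n'}{1-(m+o(1))\delta\ell/\log2}.$$

*Error probability.* If the output is incorrect, let $t_0$ be the step at which its first incorrect bit was appended. That step is a flip, and the path remains wrong for at least $j\triangleq\lceil\sqrt n\rceil$ steps starting at $t_0$. Let $F$ be the number of flips in those $j$ steps.

While the path is wrong, starting a new phase requires a flip. Together with (∗), this shows that at most $(mk+1)F$ bits are appended in those steps. Each deletion there removes $mk+1$ of these bits, so there are at most $F$ polls. Hence $j\le(mk+m+1)F$, which gives $F\ge2\delta j$ for small $\delta$.

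Flips from step $t_0$ onward are independent of $\{\tau\ge t_0\}$ for each fixed $t_0$. Chernoff's bound and a union bound over $t_0$ thus bound the error probability by $\mathbb E[\tau]e^{-\delta j/3}$. This tends to zero as $n\to\infty$, proving the lower bound in (9). ∎

## IX. Conclusion

For a fixed schedule and common output feedback, the second-order cost of a conversation is determined by the lengths of the parties' silences and by $C_1$. The confirmation cost identified in [5] for a single message recurs at each change of speaker and becomes a loss of capacity.

The remainder in Theorem 1 is not bounded per turn for all schedules. Theorem 2 leaves a gap of order $\log\log m$ for one-bit turns. The results do not cover protocols whose speakers or message lengths depend on the transcript, and they do not give matching constructions without feedback.

## Appendix A: Proof of the Achievability Bound in Theorem 1

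At each node, the code combines information-density thresholds [3] with sequential confirmation tests [2], [4]. As in stack decoding [15], it retains the state of branches that it leaves. Returning to such a branch therefore requires no retransmission.

**Lemma 5.** There is a channel constant $c$ with the following property. Let $C_1<\infty$, let $\epsilon_1,\dots,\epsilon_n\in(0,\frac12]$, and put $\bar\epsilon_i\triangleq\sum_{j:\,j<i<j^+}\epsilon_j$. There is a code that, for every protocol with schedule $\mathcal S$, satisfies
$$\mathbb E[\tau]\le\sum_{i=1}^ne^{2\bar\epsilon_i}\Big(\frac{K_i}C+\frac1{C_1}\log\frac1{\epsilon_i}+c\Big),\tag{30}$$
$$\mathbb P[\widehat Z\ne Z]\le\exp\Big(2\sum_{j\text{ final}}\epsilon_j\Big)-1.\tag{31}$$
If $C_1=\infty$, there is a zero-error code with $\mathbb E[\tau]\le K/C+cn$.

*Proof:* First let $C_1<\infty$. Fix a capacity-achieving input law $P^*$ with output law $Q^*$, and put $\imath(x;y)=\log\frac{W_x(y)}{Q^*(y)}$. Choose inputs $x_{\rm A}$ and $x_{\rm R}$ with $D(W_{x_{\rm A}}\|W_{x_{\rm R}})=C_1$.

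*The code.* Each internal node $v\in\mathcal V_{i-1}$ has a pointer, initially empty. Each pair $(v,a)$ with $a\in[M_i]$ has a score $S(v,a)$, initially $0$, and a threshold, initially $K_i+1$. Call the pair *true* if the owner of $v$ agrees with $va$, and *false* otherwise.

The current path follows pointers from the root. If it reaches a leaf, the code stops and outputs that leaf. Otherwise, the owner of its endpoint transmits. Her *candidates* are the pairs $(v,a)$ such that she owns $v$, the node $v$ lies on the path, and $a$ differs from the pointer at $v$. Exactly one candidate is true. It is $(v,G_v)$, where $v$ is her first node on the path whose pointer is not $G_v$.

If no candidate has reached its threshold, a communication step takes place. The common randomness assigns a fresh independent symbol $X(v,a)\sim P^*$ to each candidate. She sends the symbol of the true candidate. Each candidate's score then increases by $\imath(X(v,a);Y_t)$.

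Otherwise, the first candidate at or above its threshold is tested, and its threshold is raised by one. She repeatedly sends $x_{\rm A}$ if it is true and $x_{\rm R}$ if it is false. For a pair at a node of $\mathcal V_{i-1}$, the test accepts when the accumulated log-likelihood ratio of $x_{\rm A}$ to $x_{\rm R}$ reaches $\log\frac1{\epsilon_i}$. It rejects when that ratio falls to $-1$ or below. If $(v,a)$ is accepted, the pointer at $v$ is set to $a$. Nothing else is reset.

*Cost at one node.* Fix $G$, and reveal the random symbols only as they are used. Charge each test to the node of the tested pair. Charge each communication step to the node of the true candidate. The following expectations are conditional on the history when a node $v\in\mathcal V_{i-1}$ first joins the path.

For a false pair, $e^{S(v,a)}$ is a nonnegative martingale starting at one. By Ville's inequality, its score ever reaches $K_i+h$ with probability at most $e^{-h}/M_i$. The expected number of false tests at $v$ is thus at most $\sum_{h\ge1}e^{-h}<1$. Each has mean length $O(1)$ by Wald's identity, and each accepts with probability at most $\epsilon_i$. So the expected number of false acceptances at $v$ is at most $\epsilon_i$.

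A true pair exists at $v$ only if the owner agrees with $v$. Once accepted, it becomes a candidate again only after a false acceptance at $v$. Its expected number of acceptances is therefore at most $1+\epsilon_i$.

Each of its tests accepts with the same probability $r\ge1-e^{-1}$. By Wald's identity, each has mean length at most $\frac r{C_1}(\log\frac1{\epsilon_i}+\log\frac1\lambda)$. The expected number of these tests is at most $(1+\epsilon_i)/r$. Their total mean length is thus at most $\frac1{C_1}\log\frac1{\epsilon_i}+O(1)$.

Every communication step charged to $v$ raises the true score by $C$ on average. That score never exceeds its current threshold by more than $\max_{x,y}\imath(x;y)$. The final threshold has mean $K_i+O(1)$. Optional stopping at bounded times, followed by monotone convergence, bounds the expected number of these steps by $K_i/C+O(1)$.

A visited node of depth $i-1$ therefore has mean charge at most $\frac{K_i}C+\frac1{C_1}\log\frac1{\epsilon_i}+O(1)$ if its owner agrees with it. Otherwise, its mean charge is $O(1)$.

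*Number of visited nodes.* For $\mathcal P\subseteq[m]$, let $\nu_i(\mathcal P)$ be the expected number of visited nodes of depth $i$ whose set of disagreeing parties is exactly $\mathcal P$. A child is visited only if its pair has been accepted. The bound on false acceptances gives
$$\nu_i(\mathcal P)\le\begin{cases}\nu_{i-1}(\mathcal P),&s_i\notin\mathcal P,\\ \epsilon_i\big(\nu_{i-1}(\mathcal P)+\nu_{i-1}(\mathcal P\setminus\{s_i\})\big),&s_i\in\mathcal P.\end{cases}$$
Let $j(s,i)$ be the latest turn of party $s$ among the first $i$ turns. Since $2\epsilon_j\le1$, induction gives
$$\nu_i(\mathcal P)\le\prod_{s\in\mathcal P}2\epsilon_{j(s,i)},$$
with $\nu_i(\mathcal P)=0$ if some member of $\mathcal P$ has not yet had a turn.

The latest turns before $i$ of the parties other than $s_i$ are exactly the $j$ with $j<i<j^+$. Hence the sum of $\nu_{i-1}(\mathcal P)$ over sets not containing $s_i$ is at most $\prod_{j<i<j^+}(1+2\epsilon_j)\le e^{2\bar\epsilon_i}$. The same bound holds for sets containing $s_i$. This proves (30), and in particular shows that the code stops almost surely. An error requires visiting a leaf with $\mathcal P\ne\emptyset$, which proves (31).

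If $C_1=\infty$, choose $x_{\rm A}$, $x_{\rm R}$, and $y_0$ with $W_{x_{\rm A}}(y_0)>0=W_{x_{\rm R}}(y_0)$. Replace each test by one channel use that accepts exactly when the output is $y_0$. Scores of false pairs may now equal $-\infty$. There are no false acceptances, and the same analysis applies with $r=W_{x_{\rm A}}(y_0)$. ∎

We now prove (5). If $C_1=\infty$, stop immediately with probability $\epsilon$, and otherwise use the zero-error code. If $C_1<\infty$, apply Lemma 5 with
$$\beta\triangleq4+\frac An,\qquad\epsilon_j\triangleq\frac1{\beta(1+L_j)\big(1+\log(1+L_j)\big)^2}.$$
Jensen's inequality gives $\sum_j\log\frac1{\epsilon_j}\le A+3n\log\beta$.

If $j<i<j^+$, then $L_j\ge(i-j)\log2$. Therefore
$$\bar\epsilon_i\le\frac1\beta\int_0^\infty\frac{dx}{(1+x\log2)\big(1+\log(1+x\log2)\big)^2}=\frac1{\beta\log2}\le\frac12,$$
and $e^{2\bar\epsilon_i}\le1+4\bar\epsilon_i$. Moreover,
$$\sum_i\bar\epsilon_iK_i\le\sum_j\epsilon_jL_j\le n,\qquad\sum_i\bar\epsilon_i\log\frac1{\epsilon_i}\le\frac{A+3n\log\beta}{\beta\log2}=O(n).$$
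By (30), the expected length is at most
$$N'=\frac KC+\frac A{C_1}+O(n\log\beta).$$
By (31) and (3), the error probability is at most $\epsilon'\triangleq\frac4\beta\min\{\frac mK,\epsilon\}\le\epsilon$.

Finally, as in [3], stop at time zero with probability $\epsilon-\epsilon'$, and otherwise run this code. The error probability is at most $\epsilon$, and the expected length is at most $(1-\epsilon)N'+\epsilon'N'$. Since
$$\epsilon'N'\le\frac{4m}{\beta C}+\frac4\beta\,O(A+n\log\beta)=O(n),$$
this proves (5). ∎

## Appendix B: Proof of Lemma 4

The function $z\mapsto(1-z)\log\frac mz$ is convex and decreasing on $(0,1]$. If $K\le m/\epsilon$, Jensen's inequality proves the lemma. Assume therefore that $K>m/\epsilon>1$. The number of leaves $M\triangleq e^K$ is then at least $3$.

We use two results of Yavas.

- **[5, Lem. 2].** There is a channel constant $b$ such that every VLF code with $M'$ equiprobable messages and terminal posterior $\rho$ satisfies, for every $\alpha>1$,
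$$\log M'-\mathbb E[H_\alpha(\rho)]\le\Big(C+\frac{(\alpha-1)b^2}8\Big)\mathbb E[\tau].$$
- **[5, Lem. 3].** There are absolute constants $\kappa_0,c_0>0$ with the following property. If $M\ge3$, $\alpha=1+\frac2{\log(M-1)}$, and $\rho$ is a distribution on $M$ points with largest mass $1-z$, then
$$H_\alpha(\rho)\le\big(z-\kappa_0z(1-z)\big)\log(M-1)+c_0.$$

For each value of $U$, our code is a VLF code whose message is the entire protocol $G$. Apply the first result and average over $U$. Its left side is the expected Rényi divergence of the posterior of $G$ from the uniform distribution. A uniform protocol has a uniform transcript, so data processing for Rényi divergence gives
$$K-\mathbb E[H_\alpha(\pi_\tau)]\le\Big(C+\frac{(\alpha-1)b^2}8\Big)N.$$
Combining this with the second result yields
$$\kappa_0\log(M-1)\,\mathbb E[\theta(1-\theta)]\le CN-(1-\epsilon)K+c_0+\frac{b^2N}{4\log(M-1)}.$$
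Since $\log(M-1)\ge K/2$ and $CN\le(1-\epsilon)K+A$, we obtain
$$K\,\mathbb E[\theta(1-\theta)]=O(1+A).$$

For every $x>0$, we have $\log\frac m\theta\ge\log x-\frac{x\theta}m$. Take $x=K/(1+A/m)$, multiply by $1-\theta$, and take expectations. As $\log K>0$, this gives
$$\mathbb E\Big[(1-\theta)\log\frac m\theta\Big]\ge(1-\epsilon)\log K-\log\Big(1+\frac Am\Big)-\frac{K\,\mathbb E[\theta(1-\theta)]}{m+A}.$$
The last term is $O(1)$. ∎
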